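# Isolating Link Faults with One Sensor and No Agent Model in Networks with Inflected Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Link faults in a multi-agent system are usually located by comparing measurements from many agents with a model. We consider diffusively-coupled networks of passive agents whose steady-state laws are unknown increasing diffeomorphisms of the real line. A monitor may add constant biases to the links, and may drive and measure a single agent. Call a coupling *inflected* if it is neither affine, nor strictly convex, nor strictly concave. This includes all odd nonlinear couplings and all saturating ones. We prove that with inflected couplings, the steady-state response of any one agent determines its component of the surviving graph. The number of faults is arbitrary, and no genericity is assumed. With affine couplings this fails on every 2-connected graph, whatever the gains, and an $n$-agent network can require $n-1$ sensors. For analytic laws and exact measurements, one reading per link and one reference reading suffice almost surely. For sector-bounded agents, bounded degree and saturating couplings, a sensor with error $\eta$ monitors a radius of order $\log(1/\eta)$, and this order is optimal.

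## I. Introduction

A multi-agent system can fail its task when links between its agents disappear. Fault detection and isolation (FDI) asks which links were lost. In a large network this must be answered with few sensors, and often without a reliable model of the agents.

Most work on link faults concerns linear networks. Rahimian and Preciado place sensors so that failures can be recognized from jumps in output derivatives [3], [4]. The discernibility of topology changes is studied in [5], and the number of resistance measurements needed to find a faulty edge in [6]. Linear networks have an obstruction familiar from the Wheatstone bridge: a link whose two ends influence the sensor equally cannot be seen.

Sharf and Zelazo [1] treated nonlinear networks using maximal equilibrium-independent passivity (MEIP) [2]. They add a constant bias to each edge controller, so that a failed link takes its bias with it. A bias that forms a circulation has no effect on the faultless network, whereas a random bias gives distinct subgraphs distinct steady states. This isolates $k-2$ faults in a $k$-connected graph. Their method needs a model of every agent, measurements of the whole network, and a list of all candidate subgraphs. Their identification algorithm [7] likewise assumes known agents and is formulated with all outputs measured.

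We show that the model and all sensors but one can be removed, because nonlinear couplings do not allow a bridge to stay balanced. We use the biases of [1] and one constant input at the measured agent. Our main theorem is a converse to the observation about circulations: *with inflected couplings, circulations are the only biases in the sensor's component that it can never sense.* The theorem holds for every graph, every sensor location and all agents satisfying Assumption 1 below. It has the following consequences.

- One sensor determines its component of the surviving graph. If links can also fail partially, it determines their effectiveness up to one factor per block.
- On a 2-connected graph whose couplings share one odd shape, one sensor suffices for all agents if and only if the shape is nonlinear. For sector-bounded agents and any Lipschitz shape, it suffices if and only if the shape is not affine.
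- Total link failures can be isolated by comparing readings with each other, with no enumeration of subgraphs.

We also show that for known couplings such as $\tanh$, and total failures, the same sensor determines the steady-state law of every agent in its component.

Nonlinearity is known to help in other inverse problems. The closest result is by Vizuete and Hendrickx [8], who identify the edge functions of a fully excited directed network by measuring its sinks. Their networks have known topology and evolve in discrete time. Vanelli and Hendrickx [9] obtain generic local identifiability when the topology and node nonlinearities are known. Salo and Tzou [10] recover a semilinear term of an elliptic equation from measurements at one point. For nonlinear resistor networks, Johnson [11] characterizes recoverability on known circular planar graphs from full boundary data. Our proof propagates zeros through the graph, as in zero forcing [12]. In that process a vertex forces a neighbor only if it is the last unforced one. Here inflection lets a vertex force all its neighbors at once.

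Section II recalls the steady-state theory and Section III formulates the problem. Section IV proves the main theorem and the negative results. Section V derives the monitoring schemes, Section VI treats noise, and Section VII works out an example.

*Notations.* The graph $\mathcal G=(\mathbb V,\mathbb E)$ is simple, has $n$ vertices and is oriented arbitrarily. The column of its incidence matrix $\mathcal E_{\mathcal G}$ for $e=(i,j)$ is $\mathbf e_i-\mathbf e_j$, where $\mathbf e_i$ is a standard basis vector. A *circulation* is an element of $\ker\mathcal E_{\mathcal G}$. We write $l\sim i$ for adjacency. A *block* is a bridge or a maximal 2-connected subgraph. Any two distinct edges of a block lie on a common cycle.

## II. Steady States of MEIP Multi-Agent Systems

### A. Diffusively-Coupled Networks

Each vertex carries a SISO agent with input $u_i$ and output $y_i$. Each edge carries a controller with input $\zeta_e$ and output $\mu_e$. We fix a vertex $s$, the *sensor*, and close the loop by
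$$\zeta=\mathcal E_{\mathcal G}^\top y,\qquad u=\sigma\mathbf e_s-\mathcal E_{\mathcal G}\Theta(\mu+w).$$
Here $p=(\sigma,w)\in\mathbb R\times\mathbb R^{\mathbb E}$ is a constant *probe*. The matrix $\Theta=\operatorname{diag}(\theta_e)$ records the effectiveness $\theta_e\in[0,1]$ of each link. A link is *live* if $\theta_e>0$ and *dead* otherwise. Faults are *total* if every $\theta_e$ is $0$ or $1$. Total faults with $\sigma=0$ give the setting of [1].

A system is MEIP if it is passive with respect to each of its steady states and its steady-state input-output relation is maximally monotone. If the agents are MEIP and the controllers are output-strictly MEIP, or conversely, then the outputs converge to a steady state [2], [1, Theorem 2]. Let $\kappa_i$ be the inverse steady-state relation of agent $i$, and let $\gamma_e$ be the steady-state relation of controller $e$. We call $\gamma_e$ a *coupling*. When these relations are functions, the steady state solves
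$$\kappa(y)+\mathcal E_{\mathcal G}\Theta\gamma(\mathcal E_{\mathcal G}^\top y)=b,\qquad b=\sigma\mathbf e_s-\mathcal E_{\mathcal G}\Theta w. \tag{1}$$
All our results concern (1), so the internal dynamics play no further role.

### B. The Linearized Steady-State Equation

The Jacobian of the left side of (1) has the form
$$L=\operatorname{diag}(a)+\mathcal E_{\mathcal G}\operatorname{diag}(c)\,\mathcal E_{\mathcal G}^\top,\qquad a_i>0,\quad c_e\ge0, \tag{2}$$
under the assumptions below. We use two properties of such matrices.

**Lemma 1.** *Let $L$ be as in (2) and let $g=L^{-1}\mathbf e_i$. Then $g\ge0$, $\sum_k a_kg_k=1$, and $g_l<g_i$ for all $l\ne i$.*

*Proof.* We have $(Lg)_k=a_kg_k+\sum_{l\sim k}c_{kl}(g_k-g_l)$. This would be negative at a negative minimum of $g$, so $g\ge0$. Summing over $k$ gives the second claim. Hence the maximum of $g$ is positive, and $(Lg)_k>0$ wherever it is attained. This forces $k=i$. ∎

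**Lemma 2.** *Let $L$ and $\hat L$ be as in (2), differing only in $a_i$ and in the weights of edges at $i$. Let $v=L^{-1}d$, and suppose that $v_i=(\hat L^{-1}d)_i=0$. Then there are numbers $\pi_l>0$ such that*
$$\sum_{l\sim i}(\hat c_{il}-c_{il})\,\pi_l\,v_l=0 .$$

*Proof.* Put $g=\hat L^{-1}\mathbf e_i$ and $\pi_l=g_i-g_l$, which is positive by Lemma 1. Then
$$0=v_i-g^\top d=g^\top(\hat L-L)v=(\hat a_i-a_i)g_iv_i+\sum_{l\sim i}(\hat c_{il}-c_{il})\pi_l(v_i-v_l).$$
Substitute $v_i=0$. ∎

The agents enter this identity only through $v$ and the positive weights $\pi_l$. This is why we will not need to know them.

## III. Problem Formulation

The monitor knows $\mathcal G$. It applies a probe $p$ and reads the steady-state output
$$h(p)=y_s .$$
We call $h$ the *response*. The agents and the faults are unknown, and they stay fixed during the readings. Let $\mathcal H$ be the component of $s$ in the graph of live links. Nothing outside $\mathcal H$ affects $h$.

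**Problem 1 (One-sensor isolation).** Determine $\mathcal H$ from the response $h$.

We say that *one sensor suffices* for a class of agents if any two scenarios $(\kappa,\theta)$ and $(\tilde\kappa,\tilde\theta)$, with agents in the class and with equal responses, have the same $\mathcal H$. If the faults leave the network connected, then $\mathcal H$ identifies every dead link.

### A. Assumptions

The first assumption is in force throughout. It is Assumption 1 of [1] together with surjectivity of the agent laws.

**Assumption 1.** The passivity conditions of Section II hold. The relations $\kappa_i$ and $\gamma_e$ are $C^1$ functions on $\mathbb R$, with $\kappa_i'>0$ and $\gamma_e'\ge0$. Each $\kappa_i$ maps onto $\mathbb R$.

The left side of (1) is then the gradient of a strictly convex function of superlinear growth, and its Jacobian is positive definite. Hence $b\mapsto y$ is a $C^1$ diffeomorphism. It is analytic if the laws $\kappa_i,\gamma_e$ are analytic.

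**Definition 1.** A $C^1$ function $\gamma$ is *inflected* if $\gamma'$ is neither constant nor injective. Equivalently, $\gamma$ is not affine, not strictly convex and not strictly concave.

An odd nonlinear function is inflected, since its derivative is even. So is every bounded nonconstant function, and every monotone polynomial of degree above one. The property survives positive gains and shifts of the input or output.

**Assumption 2.** At least one of the following holds.

(a) Every coupling is inflected.

(b) Every $\gamma_e'$ has finite and distinct limits at $+\infty$ and $-\infty$, and the agents are *sector-bounded*, meaning that each $\kappa_i'$ lies between two positive constants.

Case (a) is the main one, and it puts no further condition on the agents. Case (b) covers strictly convex or concave Lipschitz couplings. In both cases different links may have different couplings.

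## IV. What One Sensor Can Distinguish

From now on we restrict (1) to $\mathcal H$, and write $L(y)$ for its Jacobian. Let $c_{il}(z)$ be the weight of the link $e=\{i,l\}$ in $L(y)$ when $y_i-y_l=z$. Thus $c_{il}(z)=\theta_e\gamma_e'(\pm z)$, with the sign fixed by the orientation. The derivative of $y_s$ when $b$ moves in a direction $d$ is $\mathbf e_s^\top L(y)^{-1}d$.

### A. Every Direction Is Visible

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. If $\mathbf e_s^\top L(y)^{-1}d=0$ for all $y$, then $d=0$.*

The proof needs an elementary fact about horizontal chords.

**Lemma 3.** *Let $c:\mathbb R\to\mathbb R$ be continuous, nonconstant and not injective. For all sufficiently small $t\neq0$, the set $\{z:c(z+t)=c(z)\}$ is neither empty nor all of $\mathbb R$.*

*Proof.* Between two points where $c$ takes the same value, it has a local extremum $r$. For small $t$, the values of $c(z+t)-c(z)$ at $z=r$ and $z=r-t$ have a nonpositive product. So this function has a zero. It is not identically zero for small $t$, since a nonconstant continuous function cannot have arbitrarily small periods. ∎

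*Proof of Theorem 1 in case (a).* Put $v(y)=L(y)^{-1}d$, which is continuous in $y$. Choose $t_0>0$ such that Lemma 3 applies to every $c_{il}$ whenever $0<|t|\le t_0$.

We grow a vertex set $U$. Each $j\in U$ receives a value $y_j^*$ and a step $t_j$ with $0<|t_j|\le t_0$. Let $X_U=\{y:y_j=y_j^*\text{ for all }j\in U\}$. We maintain the property
$$v_j(y)=v_j(y+t_j\mathbf e_j)=0\qquad\text{for all }j\in U,\ y\in X_U. \tag{3}$$
By hypothesis it holds for $U=\{s\}$, $y_s^*=0$ and $t_s=t_0$.

Suppose that $U$ is not the whole vertex set of $\mathcal H$. Choose $i\in U$ whose set $N$ of neighbors outside $U$ is nonempty. For $y\in X_U$, apply Lemma 2 to $L(y)$ and $L(y+t_i\mathbf e_i)$. The terms with $l\in U$ vanish by (3), so
$$\sum_{l\in N}\varphi_l(y_l)\,\pi_l(y)\,v_l(y)=0\qquad(y\in X_U), \tag{4}$$
where $\pi_l(y)>0$ and
$$\varphi_l(x)=c_{il}(y_i^*-x+t_i)-c_{il}(y_i^*-x).$$
By Lemma 3, the closed set $\{\varphi_l=0\}$ is nonempty and proper. Let $y_l^*$ be one of its boundary points.

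Take $y\in X_{U\cup N}$, $l\in N$, and any $t$ with $\varphi_l(y_l^*+t)\ne0$. The point $y+t\mathbf e_l$ lies in $X_U$. At this point every term of (4) other than the $l$-th vanishes. Therefore
$$v_l(y+t\mathbf e_l)=0 .$$
The admissible values of $t$ are nonzero, do not depend on $y$, and accumulate at $0$. Choose one with $|t|\le t_0$ as $t_l$. Letting $t\to0$ through admissible values also gives $v_l(y)=0$. Since $X_{U\cup N}\subset X_U$, property (3) now holds for $U\cup N$.

As $\mathcal H$ is connected, $U$ eventually contains all its vertices. Then $v(y^*)=0$, and so $d=L(y^*)v(y^*)=0$. ∎

*Proof of Theorem 1 in case (b).* For each $i$, choose a sequence tending to $+\infty$ along which $\kappa_i'$ converges to some $a_i>0$. For a linear order $\prec$ on the vertices, let $L_\prec$ be the matrix (2) with these $a_i$ and with link weights $c_{il}(+\infty)$ for $l\prec i$. It is a limit of matrices $L(y)$: take each coordinate from its own sequence, in the order $\prec$ and with gaps tending to infinity. Thus $s$ belongs to
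$$Z=\{i:(L_\prec^{-1}d)_i=0\text{ for every order }\prec\}.$$

Let $i\in Z$, fix an order, and put $v=L_\prec^{-1}d$. Exchange $i$ with a vertex $l$ next to it in the order. If $l\not\sim i$, the matrix does not change. If $l\sim i$, exactly one weight changes, and Lemma 2 gives $v_l=0$. Then $v_i=v_l$, so the same $v$ solves the new linear system.

We can therefore move $i$ to either end of the order without changing $v$. It passes all its neighbors on the way, so $v$ vanishes on them. The initial order was arbitrary, so all neighbors of $i$ lie in $Z$. Hence $Z$ contains every vertex, and $d=0$. ∎

Call a probe direction $q$ *silent* if $h(p+\tau q)=h(p)$ for all $p$ and $\tau$.

**Theorem 2 (One-sensor isolation).** *Suppose that Assumptions 1 and 2 hold.*

1. *A direction $(\sigma,w)$ is silent if and only if $\sigma=0$ and $(\theta_ew_e)_{e\in\mathcal H}$ is a circulation of $\mathcal H$.*
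2. *The response determines $\mathcal H$, without knowledge of the agents or the couplings.*
3. *It also determines $\theta$ on each block of $\mathcal H$ up to a common factor. It determines $\theta$ exactly on a block known to contain a link with $\theta_e=1$.*

*Proof.* Since $\mathcal H$ is connected, the probes produce every vector $b$ on $\mathcal H$, and hence every steady state $y$. By Theorem 1, $(\sigma,w)$ is silent exactly when $\sigma\mathbf e_s-\mathcal E_{\mathcal G}\Theta w$ vanishes on $\mathcal H$. Summing the entries on $\mathcal H$ gives $\sigma=0$, and the first claim follows.

In particular, a bias on the single link $e$ fails to be silent exactly when $e\in\mathcal H$. This proves the second claim.

The silent biases supported on a cycle of $\mathcal H$ form a line, spanned by a vector with entries $\pm1/\theta_e$. So the response determines $\theta_e/\theta_f$ for any two links of a block. If some link of the block is intact, the maximum of $\theta$ on the block is $1$, which fixes the factor. ∎

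### B. Nonlinearity Is Necessary

In the next statement, each additional sensor may also have its own input.

**Proposition 1.** *Suppose that the couplings are affine with positive slopes.*

1. *Let $\mathcal G$ be 2-connected and let $e$ be any link not incident to $s$. For every choice of the slopes, there are linear agents for which the failure of $e$ does not change the response.*
2. *Let $\mathcal G$ consist of $(n-1)/2$ triangles sharing one vertex. For every choice of the slopes, detecting a single fault for all linear agents requires $(n-1)/2$ sensors.*
3. *For the complete graph with equal slopes, it requires $n-1$ sensors.*

*Proof.* Let $\kappa_k(y)=a_ky$, let $e=\{i,j\}$, and let $g=L^{-1}\mathbf e_s$ in the faultless network. If $g_i=g_j$, then $Lg=\mathbf e_s$ remains true for every value of $\theta_e$. Moreover,
$$y_s=g^\top\big(b-\mathcal E_{\mathcal G}\Theta\gamma(0)\big)$$
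does not depend on $\theta_e$. So it is enough to arrange $g_i=g_j$ for every sensor.

For the first claim, let $a_j\to\infty$ with the other slopes fixed. Lemma 1 gives $g_j\le1/a_j\to0$. It also gives $L_{ss}g_s\ge1$, and $L_{kk}g_k\ge c_{kl}g_l$ for $l\sim k$. Apply these inequalities along a path from $s$ to $i$ that avoids $j$. They keep $g_i$ bounded away from zero, so $g_i>g_j$ for large $a_j$. By symmetry, other slopes give $g_i<g_j$. Equality holds somewhere on the segment between the two choices.

For the second claim, let $o$ be the shared vertex, and suppose that the triangle $\{o,i,j\}$ has no sensor at $i$ or $j$. Take $a_i=c_{oi}$ and $a_j=c_{oj}$. For every sensor, rows $i$ and $j$ of $Lg=\mathbf e_s$ give $g_i=g_j=g_o/2$.

For the third claim, take identical agents. Any two unmeasured vertices have $g_i=g_j$ by symmetry. ∎

**Corollary 1 (Dichotomy).** *Let $\mathcal G$ be 2-connected. Let $\gamma_e(z)=\nu_e\gamma(z-\alpha_e)+\beta_e$, where $\nu_e>0$ and $\gamma$ is a nonconstant, nondecreasing $C^1$ function.*

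1. *If $\gamma$ is odd, one sensor suffices for all agents satisfying Assumption 1 if and only if $\gamma$ is nonlinear.*
2. *If $\gamma$ is Lipschitz, one sensor suffices for all such agents that are sector-bounded if and only if $\gamma$ is not affine.*

*Proof.* Necessity is Proposition 1. An odd nonlinear $\gamma$ is inflected. A Lipschitz $\gamma$ that is not affine is either inflected or has a bounded, strictly monotone derivative. So Assumption 2 holds, and Theorem 2 applies. ∎

**Remark 1.** For partial faults, even generic linear networks fail. Let all laws be linear, let $\mathcal G$ be 2-connected, and suppose that $0<\theta_e<1$ and $g_i\ne g_j$ on every link. For any $\tilde g$ near $g$ with $\tilde g_s=g_s$, set
$$\tilde a_i=\frac{a_ig_i}{\tilde g_i},\qquad \tilde\theta_{ij}=\theta_{ij}\frac{g_i-g_j}{\tilde g_i-\tilde g_j}.$$
Then $\tilde L\tilde g=\mathbf e_s$ and the response is unchanged. This leaves $n-1$ parameters of $\theta$ undetermined, whereas Theorem 2 leaves at most one.

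**Remark 2.** The proof of Theorem 1(a) does not use surjectivity of the agent laws. In that generality, "inflected" cannot be weakened to "not affine". Take a triangle with $s=1$ and edges $(2,1),(3,1),(2,3)$, and let every law be the exponential function. Then $g=L(y)^{-1}\mathbf e_1$ satisfies $g_2=g_3=g_1/(1+e^{y_1})$ for all $y$. We do not know whether such an example exists with surjective agent laws.

## V. Monitoring Network Faults

In the rest of the paper, faults are total.

### A. Isolation of Link Faults

Theorem 2 gives two complementary tests for a link whose ends are joined by a live path in $\mathcal H$. If the link is dead, its own bias is silent and the circulation around the resulting cycle is not. If it is live, the reverse holds. Write $q_e$ for the unit bias on $e$.

> **Algorithm 1: One-sensor isolation**
>
> Repeat until every link is marked.
>
> 1. Draw a fresh standard Gaussian pair $(p,\tau)$ and read $h(p)$.
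> 2. Mark each unmarked link $e$ as live if $h(p+\tau q_e)\ne h(p)$.
> 3. For each unmarked link whose ends are joined by a path of links marked live, let $q$ be the unit circulation around the resulting cycle. Mark the link as dead if $h(p+\tau q)\ne h(p)$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, faults are total, and readings are exact.*

1. *Algorithm 1 never marks a link incorrectly. If the live links connect all agents, it terminates almost surely, and the expected number of rounds is finite.*
2. *If the laws are analytic, then steps 1 and 2 of the first round almost surely mark exactly the links of $\mathcal H$. This takes $|\mathbb E|+1$ readings and needs no connectivity. Any absolutely continuous distribution of $(p,\tau)$ may be used, including one with arbitrarily small support.*
3. *If the laws are analytic and known, then for almost every $p$ the single number $h(p)$ determines $\mathcal H$.*

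*Proof.* The bias of a dead link does not change $b$. Neither does a circulation on live links. So all marks are correct.

For a direction $q$ that is not silent, the set of $(p,\tau)$ with $h(p+\tau q)\ne h(p)$ is open and nonempty. It therefore has positive probability. By Theorem 2, this applies to $q_e$ for every $e\in\mathcal H$. When $\mathcal H$ contains all agents, it also applies to each circulation tested for a dead link, whose live part is a nontrivial path. There are finitely many such directions. Until termination, each round therefore marks a new link with probability bounded away from zero. This proves the first claim.

For analytic laws and $e\in\mathcal H$, the function $h(p+\tau q_e)-h(p)$ is analytic and not identically zero. Its zero set is null, which proves the second claim.

For the third, the finitely many possible graphs $\mathcal H$ give pairwise distinct analytic responses by Theorem 2. These take distinct values outside a null set. ∎

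The third claim is a one-output counterpart of the edge-indication vectors of [1]. For a connected surviving graph, recovery also needs no model of the agents. Suppose that the faultless network had the steady state $y^\star$ under the bias $w^\star$. Use biases to reroute the nominal flow $\gamma_e((\mathcal E_{\mathcal G}^\top y^\star)_e)+w_e^\star$ of each dead link along a live path. Then $y^\star$ solves (1) again.

### B. Isolation of Agent Faults

Call $\gamma$ *peaked* if it is $C^3$ and $\gamma'$ attains its maximum at exactly one point, at which $\gamma'''<0$. Examples are $\tanh z$, $\arctan z$ and $z+\tanh z$. Peaked functions are inflected.

**Theorem 4.** *Consider two scenarios satisfying Assumption 1, with the same peaked couplings and with total faults. If their responses agree, then they have the same $\mathcal H$, and $\kappa_i=\tilde\kappa_i$ for every agent of $\mathcal H$.*

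*Proof.* The components agree by Theorem 2. Let $y(b)$ and $\tilde y(b)$ be the two steady states, with Jacobian matrices $L$ and $\tilde L$ as in (2). We know that $y_s(b)=\tilde y_s(b)$ for all $b$. Say that a link is *at its peak* if its slope is maximal.

We grow a tree $T$ with vertex set $U\ni s$. Let $B_T$ be the set of $b$ for which every link of $T$ is at its peak in $y(b)$, and define $\tilde B_T$ in the same way. We maintain $B_T=\tilde B_T$, together with
$$y_j=\tilde y_j,\qquad L^{-1}\mathbf e_j=\tilde L^{-1}\mathbf e_j\qquad(j\in U,\ b\in B_T). \tag{5}$$
For $U=\{s\}$ this follows by differentiating $y_s=\tilde y_s$.

Take $i\in U$, and let $N$ be its possibly empty set of neighbors outside $U$. For $b\in B_T$, put $g=L^{-1}\mathbf e_i$. Row $i$ of $(L-\tilde L)g=0$ reads
$$\big(\kappa_i'-\tilde\kappa_i'\big)(y_i)\,g_i+\sum_{l\in N}\big[c_{il}(y_i-y_l)-c_{il}(y_i-\tilde y_l)\big](g_i-g_l)=0. \tag{6}$$
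On $y(B_T)$, the coordinate $y_i$ and all coordinates outside $U$ can be chosen freely. Put the links from $i$ to $N$ at their peaks in $y$. The sum in (6) is then nonnegative by Lemma 1, so $\kappa_i'\le\tilde\kappa_i'$ on $\mathbb R$. By symmetry, $\kappa_i'=\tilde\kappa_i'$.

The sum in (6) therefore vanishes throughout $B_T$. Let $T'$ be $T$ together with the links from $i$ to $N$. Since peaks are unique, we obtain $B_{T'}=\tilde B_{T'}$, and $y_l=\tilde y_l$ on this set for $l\in N$.

It remains to extend the second identity in (5). Fix $b\in B_{T'}$, and let $J=\tilde L^{-1}L$ be the derivative of $y\mapsto\tilde y$ there. By (5), its rows indexed by $U$ are rows of the identity. If $\xi$ vanishes on $U$, then $y+\varepsilon\xi\in y(B_T)$. Expanding the vanishing sum in (6) to second order in $\varepsilon$ gives
$$\sum_{l\in N}\omega_l\xi_l^2=\sum_{l\in N}\omega_l(J\xi)_l^2,\qquad \omega_l=-c_{il}''(y_i-y_l)(g_i-g_l)>0. \tag{7}$$
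In particular, $J\xi$ vanishes on $U\cup N$ whenever $\xi$ does. So $J$ is block lower triangular for the partition into $U$, $N$ and the remaining vertices. Its first diagonal block is the identity. By (7), its second is an isometry of a positive definite form.

As a product of two positive definite matrices, $J$ is diagonalizable with positive eigenvalues. Its leading block on $U\cup N$ represents a quotient of $J$, so it has the same two properties. All eigenvalues of this block have modulus one, so the block is the identity. Hence $\mathbf e_l^\top J=\mathbf e_l^\top$, that is, $\tilde L^{-1}\mathbf e_l=L^{-1}\mathbf e_l$ for $l\in N$. This proves (5) for $T'$.

Eventually $T$ spans $\mathcal H$. Then (6) gives $\kappa_i'=\tilde\kappa_i'$ for every $i$. For $b\in B_T$ we have $y=\tilde y$, so (1) shows that the additive constants agree as well. ∎

Thus simultaneous link failures and changes in the steady-state laws of agents in $\mathcal H$ cannot mask one another.

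## VI. Monitoring with Noisy Readings

Suppose now that each reading has an error of at most $\eta$, which may include the transient left after a finite wait. The agents are known only to satisfy
$$0<a\le\kappa_i'\le A,\qquad|\kappa_i(0)|\le K. \tag{8}$$
For affine couplings on a 2-connected graph, Proposition 1 rules out isolation once $A$ is large enough, even with $\eta=0$.

### A. A Uniform Noise Margin

**Theorem 5.** *Fix $\mathcal G$ and couplings as in Assumption 2. There are $\eta>0$ and a finite list of probes with the following property. For all total faults, and all agents satisfying (8) with $K$-Lipschitz derivatives, the readings at these probes determine $\mathcal H$ despite errors of size $\eta$.*

*Proof.* This class of agent laws is compact under locally uniform convergence, by the Arzelà–Ascoli theorem. Each $h(p)$ depends continuously on the laws, since the steady state is the unique minimizer of a convex function that then converges locally uniformly.

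Fix a fault set and a link $e\in\mathcal H$. For every choice of agents, Theorem 2 gives two probes that differ only in $w_e$ and have different responses. The same pair works for nearby agents. By compactness, there are finitely many such pairs and $m>0$ such that, for all agents, one of the pairs has responses at least $m$ apart.

Collect these pairs over the finitely many fault sets and links, and take the smallest $m$. For $e\notin\mathcal H$, every pair belonging to $e$ has equal responses. With $\eta<m/4$, we therefore have $e\in\mathcal H$ exactly when one of its pairs has readings more than $m/2$ apart. ∎

### B. The Sensing Radius for Saturating Couplings

For saturating couplings, the probes and the margin can be made explicit. Let the degrees be at most $\Delta$, and suppose that
$$|\gamma_e|\le M,\qquad 0<\gamma_e'\le C,\qquad\gamma_e'(z)\to0\ \text{ as }|z|\to\infty. \tag{9}$$
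Put $Y=(K+\Delta M+1)/a$, and let $c>0$ be a lower bound for all $\gamma_e'$ on $[-2Y,2Y]$. For an integer $R\ge0$, define
$$m_R=\frac1{2(A+\Delta C)}\Big(\frac c{A+\Delta C}\Big)^R .$$
Choose $W>1+\Delta M+K$ so large that, for every link,
$$\gamma_e'(z)\le\frac{a^2m_R}{\Delta}\qquad\text{whenever }|z|\ge\frac{W-1-\Delta M-K}A-Y. \tag{10}$$

> **Algorithm 2: Isolation within radius $R$**
>
> Run a breadth-first search from $s$ along links found to be live. At each vertex $i$ of depth at most $R$, test every untested link $e=\{i,j\}$ as follows.
>
> 1. Set $\sigma=W$. Use biases to send a flow $W$ along the search path from $s$ to $i$, and then through $e$ to $j$. Take a reading.
> 2. Lower the flow through $e$ to $W-1$ and take a second reading.
> 3. Declare $e$ live if the second reading exceeds the first by more than $m_R/2$. Otherwise declare it dead.

**Theorem 6.** *Suppose that Assumption 1, (8) and (9) hold, and that faults are total.*

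1. *If $\eta<m_R/4$, Algorithm 2 correctly decides every link with an end at distance at most $R$ from $s$ in $\mathcal H$. It uses two readings per link.*
2. *Suppose that both ends of $e\in\mathcal H$ are at distance at least $R\ge1$ from $s$ in $\mathcal H$. For every probe, however large, the failure of $e$ changes the response by at most*
$$\frac{2\Delta M}a\Big(\frac{\Delta C}{a+\Delta C}\Big)^{R-1}.$$

*For fixed $a,A,K,\Delta,M,c,C$, the radius that one sensor can monitor is therefore $\Theta(\log(1/\eta))$ as $\eta\to0$, independently of $n$.*

*Proof.* If $e$ is dead, both probes give $b=W\mathbf e_i$, so the readings differ by less than $m_R/2$.

If $e$ is live, the probes give the two ends of the segment $b(t)=t\mathbf e_i+(W-t)\mathbf e_j$, $0\le t\le1$. Along it, $dy_s/dt=g_i-g_j$, where $g=L(y)^{-1}\mathbf e_s$. The search path avoids $j$, because all links at its earlier vertices have already been tested. Equation (1) gives
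$$|y_k|\le Y\quad(k\ne j),\qquad y_j\ge(W-1-\Delta M-K)/A .$$
The weights on the search path are thus at least $c$. Every diagonal entry of $L(y)$ is at most $A+\Delta C$. The inequalities $L_{ss}g_s\ge1$ and $L_{kk}g_k\ge c_{kl}g_l$, applied along the path, give $g_i\ge2m_R$.

By (10), the weights at $j$ are at most $a^2m_R/\Delta$. Lemma 1 gives $g_l\le1/a$ for all $l$. Row $j$ of $Lg=\mathbf e_s$ then gives $ag_j\le\sum_{l\sim j}c_{jl}g_l\le am_R$. So the response rises by at least $m_R$, which proves the first claim.

For the second, let $\delta$ be the difference between the steady states with and without $e$. A vertex $k$ at distance less than $R$ from $s$ satisfies the same equation in both networks. Boundedness of the couplings gives $a|\delta_k|\le2\Delta M$. The mean value theorem gives
$$\Big(\bar a_k+\sum_{l\sim k}\bar c_{kl}\Big)\delta_k=\sum_{l\sim k}\bar c_{kl}\delta_l,\qquad\bar a_k\ge a,\quad0\le\bar c_{kl}\le C .$$
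Hence $|\delta_k|\le\frac{\Delta C}{a+\Delta C}\max_{l\sim k}|\delta_l|$. Apply this inequality $R-1$ times starting from $s$, and then use the first bound. If the result is at most $2\eta$, the two networks can return identical readings for every probe. ∎

## VII. Case Study: A Balanced Bridge

Consider three agents $\dot y_i=-y_i+u_i$ on a triangle with edges $(1,2),(1,3),(2,3)$. Agent 1 is measured, its two links are live, and we wish to test the link $\{2,3\}$.

With linear couplings $\gamma_e(z)=z$, we have $L^{-1}\mathbf e_1=(\tfrac12,\tfrac14,\tfrac14)^\top$ whether or not that link is live. The response is
$$h=\tfrac12\sigma-\tfrac14(w_{12}+w_{13})$$
in both cases, so no probe reveals the fault.

Now take $\gamma_e=\tanh$, the coupling used in the case study of [1], and apply the two probes of Algorithm 2 along $1\to2\to3$. If the link is dead, the responses coincide. If it is live, then $b=(0,t,W-t)$ with $t=0$ or $t=1$. As $W\to\infty$, both links at agent 3 saturate. With $z=y_2-y_1$, the remaining equations become
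$$y_1=1+\tanh z,\qquad z+2\tanh z=t .$$
The two responses tend to $1$ and approximately $1.329$. For large $W$, the test therefore tolerates reading errors of $0.08$, although the network is still symmetric in agents 2 and 3.

## VIII. Conclusion

With inflected couplings and biases on the links, one driven and measured agent determines its component of the surviving graph for all agents satisfying Assumption 1. No choice of affine couplings achieves this on a 2-connected graph. With known peaked couplings and total faults, the response also determines the agents' steady-state laws in that component. Under the bounds of Section VI, saturating couplings give a sensing radius of order $\log(1/\eta)$.

Unlike the detection scheme of [1], our probes move the network away from its nominal steady state, and faults must not change during a test. Without analyticity the probes may have to be large, and the margin in Theorem 5 is not explicit. It remains open whether the input at the measured agent can be dispensed with, and whether every collection of non-affine couplings satisfying Assumption 1 has the property of Theorem 1.

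## References

[1] M. Sharf and D. Zelazo, "Monitoring link faults in nonlinear diffusively-coupled networks," arXiv:1908.03588.

[2] M. Bürger, D. Zelazo, and F. Allgöwer, "Duality and network theory in passivity-based cooperative control," *Automatica*, vol. 50, no. 8, 2014.

[3] M. A. Rahimian and V. M. Preciado, "Detection and isolation of failures in directed networks of LTI systems," arXiv:1408.3164.

[4] M. A. Rahimian and V. M. Preciado, "Failure detection and isolation in integrator networks," arXiv:1409.5401.

[5] G. Fattore and M. E. Valcher, "On the discernibility of topology changes in networked LTI systems," arXiv:2610.33304.

[6] B. Fiedorowicz and A. Basu, "Identifying faulty edges in resistive electrical networks," arXiv:2512.23527.

[7] M. Sharf and D. Zelazo, "Network identification for diffusively-coupled systems with minimal time complexity," arXiv:1903.04923.

[8] R. Vizuete and J. M. Hendrickx, "Nonlinear network identifiability with full excitations," arXiv:2405.07636.

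[9] M. Vanelli and J. M. Hendrickx, "Local identifiability of networks with nonlinear node dynamics," arXiv:2412.08472.

[10] M. Salo and L. Tzou, "Inverse problems for semilinear elliptic PDE with measurements at a single point," *Proc. Amer. Math. Soc.*, vol. 151, 2023.

[11] W. Johnson, "Circular planar resistor networks with nonlinear and signed conductors," arXiv:1203.4045.

[12] N. Monshizadeh, S. Zhang, and M. K. Camlibel, "Zero forcing sets and controllability of dynamical systems defined on graphs," *IEEE Trans. Autom. Control*, vol. 59, no. 9, 2014.
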